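# Learning, Evolution and Exact Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large population using mixed strategies can adapt by selection among its members or by gradient learning on the part of each member. We ask when the two produce exactly the same path of the mean strategy in every game. Suppose there are two strategies, and that agents learn at a common constant speed no less than that of selection. Then every evolving population is reproduced by exactly one population of learners, and for each mean there is exactly one initial distribution from which the two processes agree. With three or more strategies in use no such distribution exists, at any speed. Indeed, if the initial distribution has nonsingular covariance, the two means trace different curves in some game. The impossibility follows from a universal tail law for the two-strategy solutions. For the same range of speeds as in the two-strategy results, we also find all sets of mixed strategies on which evolution can always be reproduced by learning.

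*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Games, Learning, Evolution, Aggregation, Replicator Dynamics.

## 1 Introduction

Economists who use evolutionary models usually have learning in mind. The best known justification is that an individual who learns by reinforcement follows, in a suitable limit, the replicator dynamics (Börgers and Sarin, 1997). But the members of a population do not all use the same mixed strategy, and once they differ the analogy is in trouble. Selection works on the variation between individuals, whereas learning works on the variation within each individual's play.

Hopkins (1995) put the two processes side by side. He took a distribution of mixed strategies and let it change either by the mixed strategy replicator dynamics of Hines (1980) and Zeeman (1981), or by the gradient learning of Crawford (1989). In each case the mean satisfies an equation $\dot x=QAx$ with $Q$ positive semi-definite, and the same is true of fictitious play in a population. He observed that the matrices $Q_m$ for evolution and $Q_g$ for learning differ in general, and went on to study the qualitative properties they share.

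Later work has largely followed the same course. Lahkar and Seymour (2013) and Ramsza and Seymour (2010) derive equations for the whole distribution of learners. Hopkins (2002) compares reinforcement with stochastic fictitious play, Mertikopoulos and Sandholm (2018) develop the geometry of the class $\dot x=QAx$, and Zusai (2018) shows that heterogeneous dynamics typically cannot be reduced to an equation in the aggregate alone. The exact results that we know of, such as that of Börgers and Sarin, match a single learner with a population of pure strategists.

This leaves an obvious question about Hopkins's comparison, which does not seem to have been asked. Is there a population for which it makes no difference? That is, is there an initial distribution of mixed strategies whose mean follows the same path, in every game, whether its members are selected or learn? We will call such a distribution *balanced*. The usual candidates fail. If everyone uses the same mixed strategy then only learning moves the mean, and if everyone uses a pure strategy then only selection does.

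We show that the answer depends on the number of strategies. Let $\gamma$ be the speed of learning relative to selection, so that $\gamma=1$ is Crawford's model. With two strategies and $\gamma\ge1$, every evolving population has a unique learning "twin" with the same mean path, given by an explicit formula (Proposition 1). For each mean, exactly one distribution is its own twin (Proposition 2). It is an unusual distribution: whatever the mean, the fraction of agents within $\epsilon$ of either pure strategy is asymptotic to $\gamma/(\log\frac1\epsilon\,\log\log\frac1\epsilon)$ (Proposition 3).

This tail law is what rules out balance when three or more strategies are in use, for every $\gamma>0$ (Proposition 4). For distributions with nonsingular covariance the conclusion survives arbitrary changes of velocity, and extends to the Roth–Erev rule used by Hopkins, with initial weights bounded above and away from zero (Proposition 5). Finally, for $\gamma\ge1$, we find the sets of mixed strategies on which twins always exist. Allowing the learners to use fictitious play adds no further sets (Proposition 6).

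Some of the tools are borrowed. Solving the mixed strategy dynamics by exponential families goes back to Akin (1982). The analytic fact behind Proposition 1 is, in different language, part of the theory of generalised gamma convolutions (Bondesson, 1992). Section 6 uses standard facts about random utility (McFadden, 1981) and a stable law identity familiar from nested logit models (Cardell, 1997). To our knowledge the balanced distributions, their tails and the impossibility results are new.

## 2 Two Ways of Adapting

A continuum of agents is randomly matched to play a symmetric game with $n\times n$ payoff matrix $A$. Each agent has a mixed strategy $y$ in the simplex $S_n$, whose vertices are $e_1,\dots,e_n$. A *distribution* is a Borel probability measure on $S_n$, and $x$ denotes the current mean.

Under *evolution*, agents keep their strategies and the distribution changes by

$$\dot\mu_t(dy)=[y\cdot Ax-x\cdot Ax]\,\mu_t(dy).\tag{1}$$

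Under *learning* at speed $\gamma>0$, nobody is replaced, and each agent follows

$$\dot y_i=\gamma\,y_i[(Ax)_i-y\cdot Ax].\tag{2}$$

Both can be solved in terms of the cumulative payoffs $u(t)=\int_0^tAx(s)\,ds$. Under (1), $\mu_t(dy)$ is proportional to $e^{u\cdot y}\mu(dy)$. Under (2), $y_i(t)$ is proportional to $y_i(0)e^{\gamma u_i}$. If the initial distributions are $\mu$ and $\nu$ respectively, the two means are therefore the gradients at $u(t)$ of

$$\Phi_\mu(u)=\log\int e^{u\cdot y}\,d\mu,\qquad \Lambda_\nu(u)=\frac1\gamma\int\log\Big(\sum_iy_ie^{\gamma u_i}\Big)\,d\nu.\tag{3}$$

These functions are convex and real analytic, and have bounded second derivatives. Hence the equations $\dot u=A\nabla\Phi_\mu(u)$ and $\dot u=A\nabla\Lambda_\nu(u)$ have unique solutions. The two Hessians are Hopkins's $Q_m$ and $Q_g$.

**Definition:** The distribution $\nu$ is a *twin* of $\mu$, at speed $\gamma$, if in every game the mean under learning from $\nu$ equals, at all times, the mean under evolution from $\mu$. A distribution is *balanced* if it is its own twin.

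Only the means are required to agree. The two distributions may separate immediately.

**Lemma 1** *The distribution $\nu$ is a twin of $\mu$ if and only if $\Phi_\mu=\Lambda_\nu$. At a given speed, $\mu$ has at most one twin. A balanced distribution remains balanced when strategies are merged into groups.*

**Proof:** If the functions are equal, so are the differential equations for $u$. Conversely, in the game $a_{ij}=p_i$ we have $u(t)=tp$ under either process. Equality of the means at $t=1$ for all $p$ gives $\nabla\Phi_\mu=\nabla\Lambda_\nu$, and both functions vanish at zero.

Next put $\zeta_i=e^{\gamma u_i}-1$. For small $\zeta$,

$$\gamma\Lambda_\nu=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\int(y\cdot\zeta)^k\,d\nu.\tag{4}$$

So $\Lambda_\nu$ determines the moments of $\nu$, and hence $\nu$. For the last statement, take $u$ constant on each group in (3). □

Since (3) does not involve the game, twins also agree when they face any given path of payoffs, for example one generated by another population.

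## 3 Two Strategies

Let $n=2$. We identify a mixed strategy with the probability $y\in[0,1]$ of the first strategy, and write $u$ for the difference in cumulative payoffs. Let $Y$ have distribution $\mu$, and put $M(u)=Ee^{uY}$ and $\Phi=\log M$. Then $\nu$ is a twin of $\mu$ exactly when

$$\Phi'(u)=G_\nu(e^{\gamma u})\ \text{ for all real }u,\qquad\text{where }G_\nu(z)=\int\frac{yz}{1-y+yz}\,d\nu.\tag{5}$$

The function $M$ is entire, so $\Phi'=M'/M$ is meromorphic. For real $s$, let $E_s$ denote expectation when $Y$ and $Y'$ are drawn independently from $e^{sy}\mu(dy)/M(s)$. The variance of this tilted distribution is

$$V(s)=\Phi''(s)=\tfrac12E_s(Y-Y')^2.$$

Writing $M'/M=M'\overline M/|M|^2$ and symmetrising in $Y$ and $Y'$, we find that wherever $M(s+i\tau)\ne0$,

$$\operatorname{Im}\Phi'(s+i\tau)=\frac{E_s[(Y-Y')\sin\tau(Y-Y')]}{2\,|E_se^{i\tau Y}|^2}.\tag{6}$$

It will be convenient to describe a learner with $0<y<1$ by her log odds $\ell=\log((1-y)/y)$.

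**Lemma 2** *Let $\nu$ be a twin of $\mu$, at any speed $\gamma>0$. Then*

$$\nu\{1\}=\min\operatorname{supp}\mu,\qquad \nu\{0\}=1-\max\operatorname{supp}\mu.\tag{7}$$

*On any open interval of values of $\ell$ on which $M((\ell+i\pi)/\gamma)\ne0$, the log odds under $\nu$ have density*

$$\rho(\ell)=\frac1\pi\operatorname{Im}\Phi'\Big(\frac{\ell+i\pi}{\gamma}\Big).\tag{8}$$

**Proof:** For (7), let $u\to\pm\infty$ in (5). By analytic continuation, (5) holds on the strip $|\operatorname{Im}u|<\pi/\gamma$. On the interval in question, then, $G_\nu$ extends continuously from the upper half plane to $z=-e^\ell$. With $r=(1-y)/y$, the integrand defining $G_\nu$ is $1-r/(z+r)$. By the Stieltjes inversion formula, $\operatorname{Im}G_\nu(-e^\ell+i0)$ is $\pi e^\ell$ times the density of $r$ at $e^\ell$. This is $\pi$ times the density of $\ell$. □

**Proposition 1** *Let $n=2$. Every distribution has a twin if and only if $\gamma\ge1$. In that case the twin of $\mu$ consists of the atoms (7) and the density (8), which is positive and analytic on the whole line, with two exceptions. The twin of a point mass is concentrated on $\{0,1\}$, and when $\gamma=1$ the twin of a distribution on $\{0,1\}$ is a point mass.*

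**Proof:** Differentiating (5) at zero, and writing $x$ for the common mean, gives

$$\operatorname{Var}\mu=\gamma\,[x(1-x)-\operatorname{Var}\nu].\tag{9}$$

If $\gamma<1$, this cannot hold for a non-degenerate $\mu$ on $\{0,1\}$.

Now let $\gamma\ge1$. For $|\tau|<\pi$, the number $e^{-i\tau/2}M(s+i\tau)$ has positive real part, so $M(s+i\tau)\ne0$. For $0<\tau<\pi$ the numerator of (6) is non-negative, because $|Y-Y'|\le1$. Hence $G(z)=\Phi'(\gamma^{-1}\log z)$ is holomorphic off $(-\infty,0]$, has non-negative imaginary part on the upper half plane, and is non-negative and non-decreasing on $(0,\infty)$. Any function with these properties has the form

$$G(z)=a+bz+\int_{(0,\infty)}\frac{z}{z+r}\,\sigma(dr),$$

with $a,b\ge0$ and $\sigma$ a positive measure (Schilling, Song and Vondraček, 2012, Theorem 6.2). Since $G\le1$ on $(0,\infty)$, we have $b=0$ and $a+\sigma(0,\infty)\le1$. Let $\nu$ put mass $a$ at $1$, the image of $\sigma$ under $y=1/(1+r)$ on $(0,1)$, and the remaining mass at $0$. Then $G=G_\nu$, so $\nu$ is a twin.

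Outside the two exceptional cases, the same two observations show that $M\ne0$ on the line $\tau=\pi/\gamma$ and that (6) is strictly positive there. Lemma 2 then applies. The exceptional cases follow from (9). □

Equation (9) continues to hold as the two populations move. At $\gamma=1$ it says that their variances always add up to $x(1-x)$: the more diverse the evolving population, the more alike the learners who reproduce it. The converse of Proposition 1 is false. For example, learners divided between two distinct interior strategies are not the twin of anything when $\gamma\ge1$.

**An Example.** Let $\gamma=1$. If $\mu$ is uniform then $\Phi'(u)=1/(1-e^{-u})-1/u$, and (8) gives $\rho(\ell)=1/(\ell^2+\pi^2)$. Thus selection on a uniform population cannot be told apart, in the mean, from learning by agents whose log odds have a Cauchy distribution. For the distribution function $y^2$, which Hopkins uses to contrast the two processes, the twin has

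$$\rho(\ell)=\frac{2}{\ell^2+\pi^2}-\frac{1+e^{-\ell}}{(\ell-1-e^{-\ell})^2+\pi^2}.$$

## 4 Balanced Populations

For $n=2$, a distribution is balanced when

$$\log Ee^{uY}=\frac1\gamma E\log(1-Y+Ye^{\gamma u})\quad\text{for all real }u.\tag{10}$$

**Proposition 2** *Let $n=2$. If $\gamma\ge1$, then for each $x\in(0,1)$ there is exactly one balanced distribution with mean $x$. It has no atoms, and it has a positive analytic density on $(0,1)$. If $\gamma<1$, there is no balanced distribution with mean $x$ for any sufficiently small $x>0$.*

**Proof:** Let $m_k$ and $m_k'$ be the moments of $\mu$ and $\nu$. By (4), $\nu$ is a twin of $\mu$ if and only if

$$\gamma\log E(1+\zeta)^{Y/\gamma}=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}m_k'\zeta^k$$

for small $\zeta$. Comparing coefficients, this is equivalent to $m_1'=m_1$ together with

$$m_k'=\theta_km_k+P_k(m_1,\dots,m_{k-1}),\qquad\theta_k=\frac{(-1)^{k-1}}{(k-1)!\,\gamma^{k-1}},\qquad k\ge2,\tag{11}$$

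where the $P_k$ are polynomials depending only on $\gamma$.

Suppose $\gamma\ge1$. Then $\theta_2<0$, and $|\theta_k|\le1/2$ for $k\ge3$. No $\theta_k$ equals one, so the equations $m_k'=m_k$ determine every moment from the first. This proves uniqueness.

For existence, take any $\mu_0$ with mean $x$ and variance $\gamma x(1-x)/(1+\gamma)$. Let $\mu_{j+1}$ be the twin of $\mu_j$, which exists by Proposition 1. By (9), the first two moments do not change with $j$. If the moments of order less than $k$ converge, where $k\ge3$, then so does the moment of order $k$, by (11) and $|\theta_k|\le1/2$. Hence $\mu_j$ converges weakly to a distribution $\mu$ on $[0,1]$ that satisfies (11) with $m'=m$. That is, $\mu$ is balanced. Its variance excludes both exceptions in Proposition 1. So it has a positive analytic density, its support is $[0,1]$, and by (7) it has no atoms.

Now suppose $\gamma<1$. Differentiating (10) two and three times at zero gives

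$$m_2-x^2=\gamma(x-m_2),\qquad m_3-3xm_2+2x^3=\gamma^2(x-3m_2+2m_3).$$

If there were solutions with $x\to0$, then along a subsequence $m_2/x\to r_1$ and $m_3/x\to r_2$, where

$$r_1=\frac{\gamma}{1+\gamma},\qquad(1-2\gamma^2)r_2-\gamma^2(1-3r_1)=0.$$

Since $m_2^2\le xm_3$ and $m_3\le m_2$, we also have $r_1^2\le r_2\le r_1$. But the left side of the last equation is affine in $r_2$. It equals $\gamma^3/(1+\gamma)^2$ at $r_2=r_1^2$, and $\gamma(1-\gamma)/(1+\gamma)$ at $r_2=r_1$. Both values are positive, a contradiction. □

The recursion (11) allows the moments to be computed. For $\gamma=1$ and $x=1/2$, the variance is $1/8$ and the fourth central moment is $11/448$. This is close to the arcsine distribution, for which the figures are $1/8$ and $3/128$. Near the pure strategies, however, the two are quite different. The next result covers all speeds, since we will need it in that generality.

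**Proposition 3** *Let $n=2$ and $\gamma>0$, and let $\mu$ be balanced with mean in $(0,1)$. Then one of the following holds.*

*(a) $\gamma<1$, and either $Y$ or $1-Y$ equals $\gamma$ with probability $\gamma$ and $0$ otherwise.*

*(b) $\mu$ has no atom at $0$ or $1$, and as $t\to\infty$ and $\epsilon\to0$,*

$$\Phi'(-t)\sim1-\Phi'(t)\sim\frac1{t\log t},\tag{12}$$

$$\Pr[Y<\epsilon]\sim\Pr[Y>1-\epsilon]\sim\frac{\gamma}{\log(1/\epsilon)\,\log\log(1/\epsilon)}.\tag{13}$$

**Proof:** Note that $1-Y$ is balanced whenever $Y$ is.

*Step 1: an atom at an endpoint gives (a).* By symmetry, suppose $\Pr[Y=0]>0$. By (7), $b=\max\operatorname{supp}\mu=1-\Pr[Y=0]$ is less than one. Hence

$$R(z)=\exp\big(\gamma^{-1}E\log(1-Y+Yz)\big)$$

is analytic near $z=0$, and by (10), $Ee^{uY}=R(e^{\gamma u})$. Expand $R$ in powers of $z$ and take $u$ large and negative. By uniqueness of Laplace transforms, $Y/\gamma$ is integer valued.

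Let $b=N\gamma$ and $p_j=\Pr[Y=j\gamma]$. Then

$$\sum_{j=0}^Np_jz^j=\prod_{j=1}^N(1-j\gamma+j\gamma z)^{p_j/\gamma}.$$

The linear factors have distinct zeros and the left side is a polynomial of degree $N$. So the exponents $p_j/\gamma$ are non-negative integers that add up to $N$. A product of $N$ linear factors with positive coefficients has all $N+1$ of its coefficients positive. Thus every exponent is at least one, and so exactly one. The constant terms now give $1-N\gamma=\prod_{j=1}^N(1-j\gamma)$, which forces $N=1$. This is (a).

From now on there is no atom at $0$ or $1$. By (7) both points belong to the support, and so neither is isolated in it.

*Step 2: the density of the log odds.* We claim that

$$E_s|Y-Y'|^3=o(V(s))\quad\text{as }s\to\pm\infty.\tag{14}$$

Take $s=-t\to-\infty$ and fix $\delta\in(0,1)$. The interval $[0,\delta/4]$ contains two disjoint closed intervals of positive mass. As $M(-t)\le1$, this gives $V(-t)\ge c\,e^{-t\delta/2}$ for some $c>0$. Also $M(-t)\ge c'e^{-t\delta/4}$, so the tilted probability of $Y>\delta$ is $O(e^{-3t\delta/4})$. Separating the event $|Y-Y'|\le\delta$ from its complement, we obtain

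$$E_{-t}|Y-Y'|^3\le(2\delta+o(1))\,V(-t).$$

This proves (14) at $-\infty$, and the other end is symmetric.

The tilted distribution concentrates at an endpoint, so $|E_se^{i\pi Y/\gamma}|\to1$. Lemma 2 therefore applies for large $|\ell|$, and (6) and (14) give

$$\rho(\ell)\sim\gamma^{-1}V(\ell/\gamma)\quad\text{as }\ell\to\pm\infty.\tag{15}$$

Moreover $V'(s)$ is the third central moment of the tilted distribution, so $|V'(s)|\le E_s|Y-Y'|^3=o(V(s))$. It follows that $\rho(\ell+c)/\rho(\ell)\to1$ for each fixed $c$. In other words $\rho(\log t)$ is slowly varying in $t$, and the density of $Y$ near zero is asymptotic to $\rho(\log(1/y))/y$.

*Step 3: regular variation.* Put $a(L)=\int_L^\infty\rho(\ell)\,d\ell$. We use Karamata's theorems on integrals and Laplace transforms of regularly varying functions (Bingham, Goldie and Teugels, 1987, Sections 1.5.6 and 1.7). Applied to the density just found, they say that $a(\log t)$ is slowly varying, that

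$$\eta(t)=\frac{\rho(\log t)}{a(\log t)}\to0,$$

and that

$$Ee^{-tY}\sim\Pr[Y<1/t]\sim a(\log t),\qquad E[Y^ke^{-tY}]\sim\rho(\log t)\,t^{-k}\quad(k=1,2).$$

Dividing, the tilted mean and variance satisfy

$$\Phi'(-t)\sim\eta(t)/t,\qquad V(-t)\sim\eta(t)/t^2.\tag{16}$$

In particular $V(-t)/\Phi'(-t)\sim1/t$. The same argument applied to $1-Y$ gives

$$\frac{V(t)}{1-\Phi'(t)}\sim\frac1t.\tag{17}$$

*Step 4: closing the loop.* Integrating (15), and using $\Phi'(\infty)=1$, we have

$$a(L)\sim1-\Phi'(L/\gamma).\tag{18}$$

By (15), (17) and (18), $\rho(L)/a(L)\sim1/L$. That is, $\eta(t)\sim1/\log t$. Now (16) gives $\Phi'(-t)\sim1/(t\log t)$, and by symmetry we have (12). Substituting in (18) gives $a(L)\sim\gamma/(L\log L)$, which with its mirror image is (13). □

The distributions in (a) do satisfy (10), as one can check directly. Equation (12) has a simple meaning. In case (b), a strategy that always earns one unit less than the other dies out like $1/(t\log t)$, whatever its initial share and whatever the speed of learning.

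## 5 Three or More Strategies

The absence of any free constant in (12) is what makes balance impossible with more strategies. Learning requires two inferior strategies together to lose at least as much ground as the sum of what they would lose separately. The tail law says that one strategy and a group of two lose ground at the same rate.

**Proposition 4** *For every $\gamma>0$, no balanced distribution gives positive mean to three or more strategies.*

**Proof:** Suppose one does. By Lemma 1 we can merge strategies so that $n=3$ and all three means are positive. Let $(Y_1,Y_2,Y_3)$ have this distribution. Merging again, each $Y_i$ satisfies (10), so Proposition 3 applies to it.

Suppose first that all three are of type (b). Integrating (12),

$$-\log Ee^{-tY_i}\sim-\log Ee^{-t(1-Y_i)}\sim\log\log t.\tag{19}$$

With $h=1-e^{-\gamma t}$ we have $1-hY_1-hY_2\le(1-hY_1)(1-hY_2)$. Taking logarithms and expectations in (3),

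$$\Lambda_\mu(-t,-t,0)\le\Lambda_\mu(-t,0,0)+\Lambda_\mu(0,-t,0).$$

Since $\Lambda_\mu=\Phi_\mu$, this says that

$$-\log Ee^{-t(1-Y_3)}\ \ge\ -\log Ee^{-tY_1}-\log Ee^{-tY_2}.$$

Dividing by $\log\log t$ and using (19) gives $1\ge2$.

So some $Y_i$ is of type (a). If it has an atom at $1$, then the other two have atoms at $0$. In either case, after relabelling, $Y_1$ equals $\gamma<1$ with probability $\gamma$ and is otherwise zero. Put $z_i=e^{\gamma u_i}$ and write

$$Ee^{u\cdot Y}=F_0+z_1F_1,$$

where $F_0$ and $F_1$ are functions of $(u_2,u_3)$ coming from the events $Y_1=0$ and $Y_1=\gamma$. Equating the share of the first strategy under the two processes gives

$$\frac1{z_1+F_0/F_1}=E\Big[\frac1{z_1+Z}\ \Big|\ Y_1=\gamma\Big],\qquad Z=\frac{Y_2z_2+Y_3z_3}{\gamma}.$$

Expanding in powers of $1/z_1$ shows that $Z$ has conditional mean $F_0/F_1$ and conditional variance zero. This holds for all positive $z_2,z_3$, so $Y$ takes a single value $\bar y$ on the event $Y_1=\gamma$. Then $F_1$ is a single exponential, and $F_0=F_1(\bar y_2z_2+\bar y_3z_3)/\gamma$ is a sum of at most two. Hence $\mu$ has finite support, and all three $Y_i$ are of type (a).

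Each mean is now $\gamma^2$ or $1-\gamma^2$, and the first is $\gamma^2$. If another were $1-\gamma^2$, the third would be zero. So every $Y_i$ takes values in $\{0,\gamma\}$ and $3\gamma^2=1$. But $Y_1+Y_2+Y_3=1$ then makes $1/\gamma=\sqrt3$ an integer, a contradiction. □

One might hope to rescue the equivalence by asking only for the same orbits, traversed at different and variable velocities. One might also prefer the learning rule of Roth and Erev (1995), in which agents slow down as they accumulate payoffs. For games with positive payoffs, its deterministic form (see Hopkins, 1995, Section 6) is

$$\dot y_i=\frac{y_i[(Ax)_i-y\cdot Ax]}{W},\qquad\dot W=y\cdot Ax,\tag{20}$$

where $W$ is the agent's total weight. Neither change helps. Call $\mu$ *full* if its covariance matrix is positive definite on $\mathbf R^n_0=\{v:\sum_iv_i=0\}$. By the *orbit* of a process we mean the closure of the set $\{x(t):t\ge0\}$.

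**Proposition 5** *Let $n\ge3$ and let $\mu$ be full. There is a game in which evolution from $\mu$ and learning from $\mu$ have different orbits. The same is true if learning follows (20), for any joint initial distribution of $(y,W)$ in which $y$ has distribution $\mu$ and $W$ is bounded above and away from zero.*

**Proof:** If $\mu$ is concentrated on the vertices, then the mean is constant under either learning rule but not, in general, under evolution. So assume that it is not. The orbits of (2) do not depend on $\gamma$, and we set $\gamma=1$. We show that it is impossible for the learning orbit to be contained in the evolutionary orbit in every game. Suppose that it is.

Restrict $u$ to $\mathbf R_0^n$ and let $x_0$ be the mean of $\mu$. As $\mu$ is full, $\nabla\Phi_\mu$ is an analytic diffeomorphism of $\mathbf R_0^n$ onto a relatively open subset of the simplex. So

$$\Psi=(\nabla\Phi_\mu)^{-1}\circ\nabla\Lambda_\mu$$

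is analytic on a ball $B$ about zero, with $\Psi(0)=0$. Since $\mu$ is not concentrated on the vertices, we can choose $p_0\in B$ with $p_0\cdot\nabla^2\Lambda_\mu(0)p_0>0$. Consider the games

$$Ax=p+C(x-x_0),$$

where $p\in\mathbf R^n_0$ is close to $p_0$, and $C$ is a linear map of $\mathbf R^n_0$ close to zero.

Let $v(s)$ and $u(t)$ be the cumulative payoffs under evolution and learning. In these games $p_0\cdot Ax$ is bounded below by a positive constant. So $v$ traces a closed, smoothly embedded half line, along which $p_0\cdot v$ increases. For $0\le t\le1$ we have $u(t)\in B$, and our supposition gives $\Psi(u(t))=v(s(t))$ for a differentiable function $s(t)$. At corresponding points the means are equal, and so are the payoff vectors. Differentiating,

$$D\Psi(u)\,\dot u=\dot s\,\dot u.\tag{21}$$

Next, the map $(p,C)\mapsto(u(1),\dot u(1))$ is a submersion at $(p_0,0)$. To see this, put $\xi(t)=\nabla\Lambda_\mu(tp_0)-x_0$. The derivative of the map is

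$$(\delta p,\delta C)\mapsto\Big(\delta p+\delta C\int_0^1\xi(t)\,dt,\ \ \delta p+\delta C\,\xi(1)\Big).$$

The function $p_0\cdot\xi(t)$ is non-decreasing and not constant on $[0,1]$. Thus $\xi(1)\ne\int_0^1\xi$, and the derivative is onto.

By (21), then, for all $u$ in some open ball, $D\Psi(u)$ has an open set of eigenvectors. So $D\Psi(u)=\lambda(u)I$ there. In linear coordinates on $\mathbf R_0^n$, for $i\ne j$, we have $\partial_j\lambda=\partial_j\partial_i\Psi_i=\partial_i\partial_j\Psi_i=0$. Since $n-1\ge2$, $\lambda$ is constant. By analyticity, $\Psi(u)=\lambda u$ on $B$, and $\nabla\Lambda_\mu(u)=\nabla\Phi_\mu(\lambda u)$ everywhere. The choice of $p_0$ shows that $\lambda>0$. This makes $\mu$ balanced at speed $1/\lambda$, contrary to Proposition 4.

Finally, suppose that (20) and evolution have the same orbit in every game with positive payoffs. Fix any $A$ and add a large constant $K$ to all its entries. This leaves evolution unchanged. Under (20) we have $|W(t)-W(0)-Kt|\le t\max|a_{ij}|$. In the new time $\tau=K^{-1}\log(1+Kt)$, each agent follows (2) for the game $A$, with $\gamma$ replaced by

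$$\frac{1+Kt}{W(t)}=1+O(e^{-K\tau}+K^{-1}),$$

uniformly over agents. By Gronwall's inequality, as $K\to\infty$ the mean at each fixed $\tau$ tends to the mean under (2) with $\gamma=1$. So the orbit of (2) is contained in the evolutionary orbit for every $A$, which we have shown to be impossible. □

## 6 Twins with Many Strategies

We now let the learners start from a different distribution, and ask how much of Proposition 1 survives for general $n$. We can also allow them a wider choice of rule.

Under Hopkins's *population fictitious play* (PFP), each agent has initial weights $w_1,\dots,w_n$ and plays the strategy that maximises $w_i+u_i$. The mean is then

$$x_i(u)=\Pr[w_i+u_i>w_j+u_j\text{ for all }j\ne i].\tag{22}$$

We allow some, but not all, of an agent's weights to be $-\infty$. We assume that for each $u$ a tie for the maximum has probability zero.

Learning according to (2) is a special case as far as the mean is concerned. One takes $w_i=\gamma^{-1}(\log y_i+g_i)$, where the $g_i$ are independent standard Gumbel variables. This is the usual derivation of logit choice.

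**Proposition 6** *Let $\gamma\ge1$, and let $K\subset S_n$ be closed and non-empty. The following are equivalent.*

*(a) Every distribution on $K$ has a twin.*

*(b) For every distribution on $K$, some PFP has the same mean path as evolution in every game.*

*(c) Either $K$ lies on a line parallel to an edge of $S_n$, or $K\subset\{b+ce_1,\dots,b+ce_n\}$ for some $c\in(0,1]$ and some vector $b\ge0$ with $\sum_ib_i=1-c$.*

**Proof:** We have just seen that (a) implies (b).

Assume (b). As in Lemma 1, the function (22) equals $\nabla\Phi_\mu$. The indicator of the event in (22) is a product over $j\ne i$ of non-increasing functions of $u_j$. Hence, for distinct $i,j,k$,

$$\partial_i\partial_j\Phi_\mu\le0,\qquad\partial_i\partial_j\partial_k\Phi_\mu\ge0.\tag{23}$$

Apply the first inequality to the uniform distribution on two points $y,y'\in K$. Its covariance is a positive multiple of $(y-y')(y-y')^T$. So $y-y'$ has only one positive and one negative entry, and is parallel to an edge.

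If $K$ is not contained in a line, take three non-collinear points of $K$. Their three differences are parallel to edges and add up to zero. This forces the points to be $b+ce_i$, $b+ce_j$, $b+ce_k$, for distinct $i,j,k$ and some $c\ne0$. For the uniform distribution on them, $\partial_i\partial_j\partial_k\Phi_\mu(0)=2c^3/27$, so $c>0$ by (23). Thus $b$ is the coordinatewise minimum of any two of the points, and $c=1-\sum_ib_i$. Any other point of $K$ forms a non-collinear triple with two of these three. It therefore has the form $b+ce_l$ with the same $b$ and $c$. This proves (c).

Assume (c). If $K$ lies on a line parallel to $e_i-e_j$, its points can be written as $b+cy'$. Here $b\ge0$, $b_i=b_j=0$, $c=1-\sum_kb_k$, and $y'$ lies on the edge joining $e_i$ and $e_j$. Put mass $b_k$ on each vertex $e_k$. If $c>0$, distribute the remaining mass $c$ along that edge according to the twin, at speed $\gamma/c\ge1$, of the distribution of $y'$. By (3), this is a twin of $\mu$.

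In the other case, let $\mu$ give probability $q_i$ to $b+ce_i$, so that

$$\Phi_\mu(u)=b\cdot u+\log\sum_iq_ie^{cu_i}.$$

Put $\theta=c/\gamma\le1$. Let $\Xi_1,\dots,\Xi_n$ be independent positive stable variables with Laplace transform $e^{-s^\theta}$, and define

$$y_i=\frac{q_i^{1/\theta}\,\Xi_i}{\sum_jq_j^{1/\theta}\,\Xi_j}.\tag{24}$$

For $\alpha_i\ge0$, the sum $\sum_i\alpha_i\Xi_i$ has the distribution of $(\sum_i\alpha_i^\theta)^{1/\theta}\,\Xi_1$. Also $E|\log\Xi_1|<\infty$. Hence

$$\frac1\gamma E\log\sum_iy_ie^{\gamma u_i}=\frac1c\log\sum_iq_ie^{cu_i}.$$

A twin is obtained by giving mass $c$ to the distribution (24) and mass $b_k$ to each vertex $e_k$. □

The case $c=1$ settles exactly when heterogeneous learners aggregate to the ordinary replicator dynamics.

**Corollary 1** *Let $q$ be in the interior of $S_n$. Learning at speed $\gamma$ from $\nu$ reproduces, in every game, the pure strategy replicator dynamics starting at $q$ if and only if $\gamma\ge1$ and $\nu$ is the distribution (24) with $\theta=1/\gamma$.*

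**Proof:** We need the twin of the distribution that gives probability $q_i$ to $e_i$. Merging all strategies but the first, (9) shows that $\gamma\ge1$. The twin is then (24), and it is unique by Lemma 1. □

For $\gamma=1$ this is the homogeneous population of the usual analogy. For $\gamma>1$ it is the generalised arcsine law of Lamperti (1958) and Barlow, Pitman and Yor (1989). In particular, with two strategies, learners who start from the arcsine distribution and move at twice the speed of selection aggregate exactly to the replicator dynamics.

## 7 Conclusion

Hopkins showed that aggregated learning and evolution belong to one qualitative class. The results here locate the point at which they cease to be the same thing. With two strategies and sufficiently fast learning, no record of mean play can establish that a population is evolving, since some population of learners would have produced the same record. Even knowledge of the initial distribution does not always settle the matter, because for each mean there is one distribution on which the two explanations agree. With three or more strategies and a full initial distribution, there is always a game that separates them.

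Two questions remain open. When learning is slower than selection, Propositions 2 and 3 restrict the balanced two-strategy distributions but do not list them all. And with three or more strategies, Proposition 6 describes the sets on which every distribution has a twin, but not the individual distributions that have one.
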